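# A SQUARE-ROOT LAW FOR ACTIVE SET METHODS WITH RANDOM CONSTRAINT TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started active set method usually needs few pivots, although its worst case is exponential. We determine its expected worst-case cost when only the constraint tolerances are random. Consider a 1-strongly convex problem in $n$ variables, with any number of linear constraints whose normals have length at most one. Let the linear term of the objective move along a fixed segment of length $T$, and add independent logistic variables of scale $\sigma$ to the constraints. Then the expected number of active set changes is at most $16\sqrt n\,T/\sigma$. For quadratic programs these changes are the pivots of the parametric active set method, and the order is exact whenever $T/\sigma\le 2^{n^{1/3}/2}$. For concave 1-Lipschitz constraints, an $\epsilon$-active set method follows the solution path with working sets of expected size $O(n)$ and with $O(n+\sqrt n\,T/\sigma)$ expected insertions. Applications to linear programming and to sequential quadratic programming are given.

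*Key words and phrases.* Nonlinear programming, active set, parametric quadratic programming, smoothed analysis.

## 1. Introduction

Our subject is the work done by active set methods on the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\ \ i\in I_0=\{1,\dots,m\},\tag{1}$$

where $x\in R^n$ and $m$ may be much larger than $n$. Sequential quadratic programming (SQP) replaces (P), at an iterate $x_k$, by the quadratic program (QP)

$$\min\ \nabla f(x_k)^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad c_i(x_k)+\nabla c_i(x_k)^Td\ge0,\ \ i\in I_0.\tag{2}$$

Liu [17] and Su, Yuan and An [20] keep only the $\epsilon$-active constraints in (2), and shorten the step by a ratio test when an omitted constraint would be crossed. Their aim is a cost governed by the few constraints that matter. Their analyses concern convergence and leave a quantitative question open: how often does the active set change on the way to the solution?

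The same question arises inside the QP solver. The parametric active set method [4, 9] moves the data linearly from a solved problem to a new one, and pivots at each change of the active set. In practice nearby problems need few pivots. In the worst case, solution paths of convex QPs have exponentially many pieces [10, 18].

Polynomial bounds have come from random perturbation. Spielman and Teng [19] and Bach and Huiberts [2] perturb the whole constraint matrix of a linear program, and Li and Singer [16] do so for the Lasso path. Kelner and Spielman [14] and Bach, Black, Huiberts and Kafer [1] perturb the right-hand side of a linear program and also draw a random auxiliary objective. Clarkson's method [7] needs no perturbation, but it solves $O(n\log m)$ subproblems with $O(n^2)$ constraints each and does not count their pivots. We know of no earlier polynomial bound for a QP path whose matrix and objective are both arbitrary and fixed.

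We randomize only the tolerances, which a solver can do without affecting sparsity. Let the objective be 1-strongly convex, let the constraints be 1-Lipschitz, and let the linear term move along a fixed segment of length $T$. With independent logistic tolerances of scale $\sigma$, we prove the following.

1. For linear constraints, the expected number of active set changes is at most $16\sqrt n\,T/\sigma$. The bound involves neither $m$ nor the conditioning of the active constraints (Theorem 4.4).
2. For QPs this order is exact when $T/\sigma\le2^{n^{1/3}/2}$. If $T/\sigma$ is also at least a constant multiple of $\sqrt n$, no other perturbation of the tolerances with the same mean size does better (Theorem 5.1 and Corollary 5.2).
3. For concave nonlinear constraints, an $\epsilon$-active set method has working sets of expected size $O(n)$ and makes $O(n+\sqrt n\,T/\sigma)$ insertions in expectation (Theorem 4.7). For bounded tolerances, the second term is optimal up to a factor $\log m$ in the range of Theorem 5.3.

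Two comparisons place these bounds; in both, $\eta$ is the feasibility tolerance. First, a dual method [12] that adds only constraints violated by more than $\eta$ gains $\eta^2/2$ in the objective per addition, which gives the elementary count $T^2/\eta^2$. Our count is smaller once $T/\eta\gg\sqrt n\log m$. Second, consider a linear program with a known feasible point and a relaxed feasible set of radius $O(\sqrt n)$. Up to logarithms, we obtain $O(n/\eta)$ pivots for an approximate solution. The simplex bound in [1] is of order $n^{3/2}(M/\eta)^{1/2}$, where $M$ is the mean width, so it is better in $\eta$ and worse in $n$.

Comparing a nearly tight constraint with a violated one is an idea from [1, 11, 14]. Our main step combines it with the Gaussian shift used in PAC-Bayesian margin bounds [15]. The first lower bound adapts the folding construction of [3], which was used for the simplex method in [13].

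Section 2 introduces random tolerances and Section 3 states the algorithm. Section 4 proves the upper bounds, and Section 5 gives the examples for the lower bounds.

## 2. The notion of a random tolerance

For $t\in[0,1]$ and $\zeta\in R^m$, consider

$$(Q_t)\qquad\min\ \varphi_t(x):=\varphi(x)+t\,g^Tx\quad\text{s.t.}\quad c_i(x)+\zeta_i\ge0,\ \ i\in I_0,$$

and put $T=\|g\|>0$. Norms are Euclidean. Except in Theorem 4.8, we assume:

- $\varphi:R^n\to R\cup\{+\infty\}$ is closed and proper, and $\varphi-\frac12\|\cdot\|^2$ is convex;
- each $c_i:R^n\to R$ is concave and 1-Lipschitz.

Unperturbed convex constraints, such as equations or a trust region, may be included in $\varphi$. Problem (2) with $B_k$ positive definite takes this form after substituting $x=B_k^{1/2}d$ and scaling the rows.

Let $\Omega$ be the convex set of $\zeta$ for which $(Q_t)$ has a feasible point in $\operatorname{dom}\varphi$. For $\zeta\in\Omega$, let $x(t)$ be the unique solution and $J(t)$ its set of active indices. A *change* of index $i$ is a boundary point in $(0,1)$ of the set $\{t:i\in J(t)\}$. Let $N$ be the total number of changes. All counts are defined to be zero for $\zeta\notin\Omega$.

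We use two elementary facts. Deleting constraints that are inactive at the solution does not alter it. Also, if $x$ minimizes a 1-strongly convex function $\psi$ on a convex set $C$, then

$$\psi(y)\ge\psi(x)+\tfrac12\|y-x\|^2\qquad(y\in C).\tag{3}$$

Let $\Omega_i$ be the set of $\zeta$ for which the problem without constraint $i$ is feasible, and let $x^i(t)$ be its solution. Define the *critical tolerance*

$$\beta_i(t)=-c_i(x^i(t)).$$

None of $\Omega_i$, $x^i$ and $\beta_i$ depends on $\zeta_i$.

**Lemma 2.1.**

(a) *For any subset of the constraints that is feasible, the solution is $T$-Lipschitz in $t$.*

(b) *We have $\zeta\in\Omega$ and $i\notin J(t)$ if and only if $\zeta\in\Omega_i$ and $\zeta_i>\beta_i(t)$. If $\zeta\in\Omega_i$ and $\zeta_i\ge\beta_i(t)$, then $x(t)=x^i(t)$.*

(c) *For each $t$ and $\zeta$, at most $n+1$ indices satisfy $\zeta\in\Omega_i$ and $\zeta_i<\beta_i(t)$.*

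*Proof.* Let $x,x'$ be the solutions at $t,t'$. Adding (3) at both parameters gives $\|x-x'\|^2\le(t-t')g^T(x'-x)$, which proves (a).

If $\zeta_i\ge\beta_i(t)$, then $x^i(t)$ is feasible for the full problem and hence solves it. If $i$ is inactive, it can be deleted. This proves (b).

For (c) we use the argument of [5]. Let $v\le+\infty$ be the optimal value. The convex sets $\{\varphi_t<v\}$ and $\{c_i+\zeta_i\ge0\}$, $i\in I_0$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has none. If $\zeta_i<\beta_i(t)$, then $x^i(t)$ lies in every set except the one belonging to constraint $i$. That set must therefore be in the subfamily. □

We call $\zeta$ *logistic of scale $\sigma$* if its components are independent with distribution function $F(z)=(1+e^{-z/\sigma})^{-1}$. Then

$$F'=F(1-F)/\sigma,\qquad F(z+\epsilon)\le e^{\epsilon/\sigma}F(z)\quad(\epsilon\ge0).\tag{4}$$

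A solver may require $0\le\zeta_i\le\eta$. To achieve this, take $\sigma=\eta/(2\ln4m)$, add $\eta/2$ to each component, and condition on $\zeta\in[0,\eta]^m$. We call the result *bounded tolerances of size $\eta$*. Each component leaves $[0,\eta]$ with probability $2/(1+4m)$, so the conditioning event has probability at least $1/2$. The shift can be absorbed into $c_i$. Hence every upper bound below on an expected count under logistic tolerances holds for bounded tolerances, with this $\sigma$ and an extra factor 2.

## 3. An active set algorithm

Define the $\epsilon$-active set

$$I(x,\epsilon)=\{i:\ c_i(x)+\zeta_i\le\epsilon\}.$$

This is the set of [17, 20] without its multiplier term. The first lemma plays the role of Lemma 3.1 in [20].

**Lemma 3.1.** *If $W\supset I(x(s),\epsilon)$, then $x(t)$ solves $(Q_t)$ restricted to the constraints in $W$, for all $t\in[s,s+\epsilon/T]\cap[0,1]$.*

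*Proof.* The restricted problem has solution $x(s)$ at $t=s$. By Lemma 2.1(a), its solution moves by at most $\epsilon$ on the interval. The omitted constraints therefore remain strictly satisfied. □

For a QP, the path is followed by pivoting. With the current active constraints treated as equations, the multipliers and slacks are affine in $t$. A ratio test finds the first of them to reach zero, and a *pivot* drops or adds that index.

**Lemma 3.2.** *Let $c_i(x)=b_i+a_i^Tx$, and let $\zeta$ have a density. Almost surely, the normals of the constraints active at any point are linearly independent, so $|J(t)|\le n$. If also $\varphi(x)=\frac12\|x\|^2+w^Tx$, then almost surely pivoting follows $x(t)$ and takes exactly $N$ pivots.*

*Proof.* A dependence $\sum\alpha_ja_j=0$ among active normals forces $\sum\alpha_j(b_j+\zeta_j)=0$. It suffices to fix one dependence for each dependent subset, so this event has probability zero.

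For a set $J$ with independent normals, solve the problem with the constraints in $J$ as equations. Collect the multipliers on $J$ and the slacks off $J$ in a vector

$$\pi_J(t)=M_J\zeta+p_J+tq_J.$$

Here $M_J,p_J,q_J$ are nonrandom, and $M_J$ is block triangular and invertible. Thus, almost surely, no component of $\pi_J$ vanishes at $t=0$ or $t=1$, and no two vanish at the same $t$.

The set $J$ is optimal on the interval where $\pi_J(t)\ge0$, and $J=J(t)$ in the interior of that interval. At a right endpoint below 1, exactly one component $i$ vanishes. The next optimal set $J'\ne J$ gives the same solution and multipliers there. It must contain every index with a positive multiplier and no index with a positive slack. So it differs from $J$ exactly in $i$. □

**Algorithm A**

Step 0: Take $\epsilon>0$, the tolerances $\zeta$, and the solution $x_0=x(0)$. Put $t_0=0$, $k=0$, $W_{-1}=\emptyset$ and $\ell=\lceil\sqrt{n+1}\,\rceil$.

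Step 1: If $t_k=1$, stop.

Step 2: If $\ell$ divides $k$, put $W_k=I(x_k,\epsilon)$. Otherwise put $W_k=W_{k-1}\cup I(x_k,\epsilon)$.

Step 3: Put $t_{k+1}=\min\{1,t_k+\epsilon/T\}$. Let $x_{k+1}$ solve $(Q_{t_{k+1}})$ restricted to $W_k$. For a QP, obtain it by pivoting from $t_k$.

Step 4: Increase $k$ by one and return to Step 1.

By Lemma 3.1, $x_k=x(t_k)$. We call each element of $W_k\setminus W_{k-1}$ an *insertion*.

## 4. The complexity properties

**Assumptions:**

A1. The data $\varphi,g,c_i$ are as in Section 2 and are fixed before $\zeta$ is drawn.

A2. The vector $\zeta$ is logistic of scale $\sigma$.

A3. The constraints are affine: $c_i(x)=b_i+a_i^Tx$ with $\|a_i\|\le1$.

Put $q_i(t)=F(-c_i(x(t)))$. This is the probability that constraint $i$, with a fresh tolerance, would be violated at $x(t)$. For $0<R\le\infty$, let $N_R$ count the changes that occur at times with $\|x(t)\|\le R$.

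**Lemma 4.1.** *Under A1 and A2,*

$$\mathbb E N_R\le\frac1\sigma\int_0^1\mathbb E\Big[1_\Omega\,1_{\{\|x(t)\|\le R\}}\sum_{i\notin J(t)}q_i(t)\Big|\frac{d}{dt}c_i(x(t))\Big|\Big]dt.$$

*Proof.* Fix $i$ and all tolerances except $\zeta_i$, with $\zeta\in\Omega_i$. By Lemma 2.1(b), at a change of index $i$ we have $\beta_i(t)=\zeta_i$ and $x(t)=x^i(t)$.

Let $S=\{t:\|x^i(t)\|\le R\}$. The area formula for the Lipschitz function $\beta_i$ [8, Theorem 3.2.5] states that

$$\int_{-\infty}^{\infty}\#\{t\in S:\beta_i(t)=z\}\,F'(z)\,dz=\int_SF'(\beta_i(t))\,|\beta_i'(t)|\,dt .$$

By (4), $F'(\beta_i(t))=\sigma^{-1}F(\beta_i(t))\,\mathbb P(\zeta_i>\beta_i(t))$, the probability being over $\zeta_i$ alone. The event $\zeta_i>\beta_i(t)$ is the event that $\zeta\in\Omega$ and $i\notin J(t)$. On it, $x=x^i$ in a neighborhood of $t$. Now average over the other tolerances and sum over $i$. □

The estimates $|\beta_i'|\le T$ and $F'\le F/\sigma$, with Lemma 2.1(c), already give $\mathbb EN\le(n+1)T/\sigma$. To gain a factor $\sqrt n$, we use the fact that the velocity is orthogonal to the active normals. The next two lemmas show that it is then almost orthogonal to most nearly active normals. In both, $t$ is fixed and omitted from the notation.

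**Lemma 4.2.** *Under A1 and A2, every fixed set $S\subset I_0$ satisfies*

$$\mathbb E\Big[1_\Omega\exp\Big(\tfrac12\sum_{i\in S\setminus J}q_i-|S\cap J|\ln2\Big)\Big]\le1.$$

*Proof.* Fix $D\subset S$ and condition on the tolerances outside $D$. If the problem without the constraints in $D$ is infeasible, then $\zeta\notin\Omega$. Otherwise let $\hat x$ be its solution.

The event $\Omega\cap\{J\cap D=\emptyset\}$ occurs exactly when $\zeta_i>-c_i(\hat x)$ for all $i\in D$, and then $x=\hat x$. Its conditional probability is $\prod_{i\in D}(1-F(-c_i(\hat x)))$. Hence

$$\mathbb E\Big[1_\Omega 1_{\{J\cap D=\emptyset\}}\prod_{i\in D}(1-q_i)^{-1}\Big]\le1.$$

Averaging over the $2^{|S|}$ subsets $D$ gives

$$\mathbb E\Big[1_\Omega\,2^{-|S\cap J|}\prod_{i\in S\setminus J}\frac{1-q_i/2}{1-q_i}\Big]\le1.$$

Finally, $\ln\frac{1-q/2}{1-q}=\sum_{j\ge1}(1-2^{-j})q^j/j\ge q/2$ for $0\le q<1$. □

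**Lemma 4.3.** *Assume A1–A3 and put $\kappa=\mathbb E[1_\Omega|J|]$. Let $y$ be any random vector, possibly depending on $\zeta$, such that $\|y\|\le1$ and $a_j^Ty=0$ for all $j\in J$. Then*

$$\mathbb E\Big[1_\Omega\sum_{i\notin J}q_i\,|a_i^Ty|\Big]\le14\sqrt\kappa+2\le16\sqrt n.$$

*Proof.* Fix $\gamma\in(0,1]$ and $\tau\ge0$. For $w\in R^n$, put $S(w)=\{i:|a_i^Tw|\ge\tau\}$ and

$$\Phi(w)=\tfrac12\sum_{i\in S(w)\setminus J}q_i-|S(w)\cap J|\ln2.$$

Let $w$ be a standard Gaussian vector independent of everything else, and put $Z=\mathbb E_we^{\Phi(w)}$. Lemma 4.2 gives $\mathbb E[1_\Omega Z]\le1$. For every $v\in R^n$, a change of variables and Jensen's inequality give

$$\ln Z=\ln\mathbb E_w\,e^{\Phi(w+v)-v^Tw-\|v\|^2/2}\ \ge\ \mathbb E_w\Phi(w+v)-\tfrac12\|v\|^2 .$$

Choose $v=\tau y/\gamma$. If $j\in J$, then $a_j^Tv=0$, so $j\in S(w+v)$ with probability at most $e^{-\tau^2/2}$. If $|a_i^Ty|\ge\gamma$, then $|a_i^Tv|\ge\tau$, so $i\in S(w+v)$ with probability at least $1/2$.

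Let $M_\gamma$ be the sum of $q_i$ over those $i\notin J$ with $|a_i^Ty|\ge\gamma$. We have shown that

$$\tfrac14M_\gamma\le|J|e^{-\tau^2/2}\ln2+\frac{\tau^2}{2\gamma^2}+\ln Z .$$

Take $\tau^2=2\ln^+(\kappa\gamma^2)$, where $\ln^+s=\ln\max\{1,s\}$, and use $\ln Z\le Z/e$. Then

$$\mathbb E[1_\Omega M_\gamma]\le4\ln2\,\min\{\kappa,\gamma^{-2}\}+4\gamma^{-2}\ln^+(\kappa\gamma^2)+4/e.$$

Each of $\min\{\kappa,\gamma^{-2}\}$ and $\gamma^{-2}\ln^+(\kappa\gamma^2)$ has integral $2\sqrt\kappa$ over $(0,\infty)$. Since $\sum_{i\notin J}q_i|a_i^Ty|=\int_0^1M_\gamma\,d\gamma$, the required expectation is at most

$$8(1+\ln2)\sqrt\kappa+4/e\le14\sqrt\kappa+2.$$

Lemma 3.2 gives $\kappa\le n$. □

We can now prove the main theorem.

**Theorem 4.4.** *Assume A1–A3 and put $\kappa(t)=\mathbb E[1_\Omega|J(t)|]$.*

(a) *We have*

$$\mathbb EN\le\frac T\sigma\int_0^1\big(14\sqrt{\kappa(t)}+2\big)\,dt\le\frac{16\sqrt n\,T}{\sigma}.$$

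(b) *If $\varphi(x)=\frac12\|x\|^2$, then for every $R>0$,*

$$\mathbb E\big[N\,1_{\{\|x(1)\|\le R\}}\big]\le\frac{16\sqrt n\,R}{\sigma}\Big(1+\ln^+\frac TR\Big).$$

*Proof.* By Lemma 2.1(a) and Fubini's theorem, for almost every $t\in(0,1)$ the derivative $\dot x(t)$ exists almost surely on $\Omega$, and $\|\dot x(t)\|\le T$. For $j\in J(t)$, the nonnegative function $c_j(x(\cdot))+\zeta_j$ vanishes at $t$. Hence $a_j^T\dot x(t)=0$. Applying Lemma 4.3 with $y=\dot x(t)/T$ in Lemma 4.1 proves (a).

For (b), let $0<t<t'$, $x=x(t)$ and $x'=x(t')$. Optimality gives

$$(x/t+g)^T(x'-x)\ge0,\qquad(x'/t'+g)^T(x-x')\ge0.$$

Adding these inequalities yields

$$\|x'-x\|^2\le\frac{t'-t}{t}\,x^T(x'-x).$$

Thus $\|x(t)\|$ is nondecreasing and $\|\dot x(t)\|\le\|x(t)\|/t$. In particular, $N=N_R$ when $\|x(1)\|\le R$.

Put $v(t)=\min\{T,R/t\}$. Apply Lemmas 4.1 and 4.3 with $y=\dot x(t)/v(t)$ when $\|x(t)\|\le R$, and $y=0$ otherwise. It remains to note that $\int_0^1v(t)\,dt\le R(1+\ln^+(T/R))$. □

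Part (a) describes a warm start. Part (b) describes a cold start, in which a large gradient costs only a logarithm.

**Corollary 4.5.** *Assume A1 and A3, let $c_i(0)\ge0$ for all $i$, and use bounded tolerances of size $\eta$.*

(a) *Let $\varphi(x)=\frac12\|x\|^2$, and suppose that $\|x(1)\|\le R$ for all $\zeta\in[0,\eta]^m$. Starting at the origin, pivoting solves $(Q_1)$ with an expected number of pivots at most*

$$64\ln(4m)\,\sqrt n\,\frac R\eta\Big(1+\ln^+\frac TR\Big).$$

(b) *Consider the linear program $\min\{\bar g^Tx:c(x)\ge0\}$, with optimal value $v^*$. Suppose that $c(x)\ge-\eta$ implies $\|x\|\le R$. For any $\delta>0$, pivoting finds a point with $c(x)\ge-\eta$ and $\bar g^Tx\le v^*+\delta$. The bound in (a) holds with $T/R=R\|\bar g\|/(2\delta)$.*

*Proof.* Almost surely $x(0)=0$ and $J(0)=\emptyset$. So (a) follows from Lemma 3.2, Theorem 4.4(b) and the last paragraph of Section 2. For (b), take $g=R^2\bar g/(2\delta)$ and compare $x(1)$ with a solution of the linear program. □

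For nonlinear constraints the normals depend on $\zeta$ through $x(t)$, and the proof of Lemma 4.3 fails. We use a sensitivity inequality instead. Write $s^+=\max\{s,0\}$, and omit index $i$ from a sum whenever $\zeta\notin\Omega_i$.

**Lemma 4.6.** *Under A1 and A2, for all $t,t'\in[0,1]$, almost surely*

$$\sum_i(\beta_i(t)-\zeta_i)^+(\zeta_i-\beta_i(t'))^+\le\tfrac14T^2(t-t')^2.$$

*Proof.* By Lemma 2.1(b), the sum is zero outside $\Omega$. The boundary of the convex set $\Omega$ is a null set. In its interior Slater's condition holds, so $x=x(t)$ has multipliers $\lambda_i\ge0$. Applying (3) to the Lagrangian gives

$$\varphi_t(y)-\sum_j\lambda_j(c_j(y)+\zeta_j)\ge\varphi_t(x)+\tfrac12\|y-x\|^2\qquad(y\in R^n).\tag{5}$$

First take $y=x^i(t)$, and add the inequality $\varphi_t(x)\ge\varphi_t(y)+\frac12\|x-y\|^2$. Since $y$ satisfies all constraints other than $i$,

$$\lambda_i(\beta_i(t)-\zeta_i)\ge\|x-y\|^2.$$

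If $\beta_i(t)>\zeta_i$, then $\|x-y\|\ge c_i(x)-c_i(y)\ge\beta_i(t)-\zeta_i$. Thus $\lambda_i\ge(\beta_i(t)-\zeta_i)^+$ in all cases.

Next take $y=x'=x(t')$ in (5), and add (3) at $t'$. This gives

$$\sum_j\lambda_j(c_j(x')+\zeta_j)\le T|t-t'|\,\|x'-x\|-\|x'-x\|^2\le\tfrac14T^2(t-t')^2 .$$

Finally, $c_j(x')+\zeta_j=(\zeta_j-\beta_j(t'))^+$ by Lemma 2.1(b). □

**Theorem 4.7.** *Assume A1 and A2.*

(a) *If $U\subset[0,1]$ is a fixed closed interval of length $\theta/T$, then*

$$\mathbb E\,\Big|\bigcup_{t\in U}I(x(t),\epsilon)\Big|\le e^{\epsilon/\sigma}\Big((n+1)^{1/3}+2(\theta/\sigma)^{2/3}\Big)^3 .$$

(b) *Algorithm A with $\epsilon=\sigma$ solves $\lceil T/\sigma\rceil$ restricted problems, and $\mathbb E|W_k|\le74(n+1)$ for each $k$. Its expected number of insertions is at most*

$$74\big(n+1+\sqrt{n+1}\;T/\sigma\big).$$

*Proof.* Put $Y_i(t)=1_{\Omega_i}F(\beta_i(t))^{1/3}$ and $\|Y\|_3=(\sum_i\mathbb E|Y_i|^3)^{1/3}$. Lemma 2.1(c) gives $\|Y(t)\|_3^3\le n+1$.

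By (4), $(F^{1/3})'\le\frac13\sigma^{-2/3}(F')^{1/3}$. For $a<b$, put $\omega(z)=(z-a)(b-z)$, so that $\int_a^b\omega^{-1/2}dz=\pi$. Hölder's inequality gives

$$\big(F(b)^{1/3}-F(a)^{1/3}\big)^3\le\frac{1}{27\sigma^2}\Big(\int_a^b(F')^{1/3}dz\Big)^3\le\frac{\pi^2}{27\sigma^2}\int_a^b\omega\,F'\,dz .$$

Take $a$ and $b$ to be the smaller and larger of $\beta_i(t)$ and $\beta_i(t')$. The last integral is then the expectation over $\zeta_i$ of

$$(\beta_i(t)-\zeta_i)^+(\zeta_i-\beta_i(t'))^++(\beta_i(t')-\zeta_i)^+(\zeta_i-\beta_i(t))^+.$$

Two applications of Lemma 4.6 yield

$$\|Y(t)-Y(t')\|_3^3\le\frac{\pi^2T^2(t-t')^2}{54\sigma^2}.\tag{6}$$

We now use dyadic chaining. Every dyadic point of $U$ other than its right endpoint is reached from the left endpoint by at most one step at each level $j\ge1$. At level $j$ there are $2^{j-1}$ possible steps, each of length $2^{-j}\theta/T$. By continuity, (6) and Minkowski's inequality,

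$$\Big\|\sup_{t\in U}Y(t)\Big\|_3\le(n+1)^{1/3}+\sum_{j\ge1}\Big(\frac{\pi^2\,2^{-j}\theta^2}{108\,\sigma^2}\Big)^{1/3}\le(n+1)^{1/3}+2(\theta/\sigma)^{2/3},$$

where the supremum is taken componentwise.

If $i\in I(x(t),\epsilon)$, then $\zeta_i\le\beta_i(t)+\epsilon$ by Lemma 2.1(b). By (4), the probability that this happens for some $t\in U$ is at most $e^{\epsilon/\sigma}\,\mathbb E\sup_UY_i^3$. Summing over $i$ proves (a).

For (b), divide the iterations into blocks of $\ell$, each starting at a multiple of $\ell$. The times in one block lie in an interval with $\theta\le(\ell-1)\sigma\le\sigma\sqrt{n+1}$. By (a), the union of the working sets in a block has expected size at most $27e(n+1)\le74(n+1)$. An index is inserted at most once in each block, and there are at most $1+T/(\sigma\sqrt{n+1})$ blocks. □

We close this section by counting all pivots in an SQP run. Let $f$ and $c_i$ now be the possibly nonconvex functions in (P). Suppose that $f$ is bounded below, and that all their gradients have norm at most 1 and are $L$-Lipschitz on $R^n$, with $L>0$. Put

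$$c_0=0,\qquad h=\max_{0\le i\le m}(-c_i),\qquad p=f+\mu h\quad(\mu\ge1).$$

A function of this form appears in the filter of [20]. Here it serves as a merit function.

Fix $\delta\in(0,1]$, and put $\rho=L(1+\mu)$ and $\eta=\delta^2/(4\rho\mu)$. Start at any $x_0$. At $x_k$, draw fresh bounded tolerances of size $\eta$. By pivoting from $w=(d,\tau)=0$, solve

$$\begin{aligned}\min\quad&\nabla f(x_k)^Td+\mu\tau+\tfrac\rho2\|w\|^2\\ \text{s.t.}\quad&c_i(x_k)+h(x_k)+\nabla c_i(x_k)^Td+\tau+\zeta_i\ge0,\quad0\le i\le m.\end{aligned}\tag{7}$$

Stop if the solution satisfies $\rho\|w_k\|\le\delta$. Otherwise put $x_{k+1}=x_k+d_k$. A count of order $\delta^{-2}$ for the outer iterations of such methods is standard [6]. The new part of the next theorem is the pivot count.

**Theorem 4.8.** *Put $\Delta=p(x_0)-\inf f$. The method stops after at most $1+4\rho\Delta/\delta^2$ subproblems. It stops at an approximately stationary point $x$ of $p$: there are $\lambda_0,\dots,\lambda_m\ge0$ with*

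$$\Big\|\nabla f(x)-\sum_i\lambda_i\nabla c_i(x)\Big\|\le\delta,\qquad\Big|\sum_i\lambda_i-\mu\Big|\le\delta,$$

*and $\lambda_i>0$ only if $c_i(x)+h(x)\le\sqrt2\,\delta/\rho$. The expected total number of pivots is*

$$O\big(\sqrt n\,\mu\,(\rho\Delta+\delta^2)\,\delta^{-3}\ln(2m)\ln(2\mu/\delta)\big).$$

*Proof.* The conditions at termination follow from the KKT conditions of (7).

Put $G=(\nabla f(x_k),\mu)$. Since $w=0$ is feasible, $G^Tw_k\le-\rho\|w_k\|^2$, and hence $\rho\|w_k\|\le\|G\|\le\sqrt2\mu$. Taylor's inequality gives

$$h(x_k+d_k)\le h(x_k)+\tau_k+\eta+\tfrac L2\|d_k\|^2.$$

At a nonterminal iteration, therefore,

$$p(x_k)-p(x_{k+1})\ge\tfrac\rho2\|w_k\|^2-\mu\eta\ge\tfrac\rho4\|w_k\|^2\ge\tfrac\delta4\|w_k\|.$$

This bounds the number of subproblems. It also shows that the sum of $\|w_k\|$ over nonterminal iterations is at most $4\Delta/\delta$.

Let $w,w'$ solve (7) for two tolerance vectors in $[0,\eta]^{m+1}$. Each solution becomes feasible for the other problem when its last coordinate is increased by $\eta$. Adding the two optimality inequalities gives

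$$\rho\|w-w'\|^2\le\eta\big(2\mu+\rho\tau+\rho\tau'\big)\le5\mu\eta,$$

so $\|w-w'\|\le2\delta/\rho$.

Let $R_k$ be $\delta/\rho$ plus the supremum of $\|w\|$ over all these tolerance vectors. Then $R_k$ is determined by $x_k$, and $R_k\le\|w_k\|+3\delta/\rho$. Consequently $\sum_kR_k\le16\Delta/\delta+4\delta/\rho$.

Divide the objective of (7) by $\rho$ and its constraints by $\sqrt2$. Apply Corollary 4.5(a) conditionally on $x_k$, with $R=R_k$ and $T/R\le\sqrt2\mu/\delta$. Summing over $k$ completes the proof. □

## 5. Some worst-case examples

The first example folds one moving coordinate into a rapidly oscillating one, which then switches many constraints on and off. It works against every way of choosing the tolerances, including ways that depend on the instance.

**Theorem 5.1.** *Let $d\ge1$ and $k\ge d^3$ be integers, and let $\sigma>0$. There is a QP of the form $(Q_t)$, with identity Hessian and satisfying A3, for which*

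$$n=k+d+1,\qquad m=k+2d,\qquad T=704\cdot2^d\sigma\sqrt k,$$

*and the following holds. For every random vector $\zeta$ with $\mathbb E|\zeta_i|\le\sigma$ for all $i$, with probability at least $1/2$,*

$$N\ge2^{d-1}k=\frac{\sqrt k\,T}{1408\,\sigma}.$$

*Proof.* Put $r=64\sigma\sqrt k$ and $r_j=2^{d-j}r$. Put $\omega_0=\omega_d=1$, and $\omega_j=d^{-1/2}$ for $0<j<d$. Write

$$x=(\omega_0u_0,\dots,\omega_du_d,z_1,\dots,z_k).$$

The constraints are

$$\frac{u_j\mp(u_{j-1}-r_j)}{2\sqrt d}+\zeta_j^\pm\ge0\quad(1\le j\le d),\qquad\frac12\Big(z_l-\frac{u_d-r/2}{\sqrt k}\Big)+\zeta_l\ge0\quad(1\le l\le k).$$

As functions of $x$, they have normals of length at most one.

Put $M_{d+1}=r$. For $j=d,\dots,1$, put $V_j=2\omega_j^2r_j+M_{j+1}$ and $M_j=2V_j$. Then $M_d=6r_d$, and

$$M_j/r_j=M_{j+1}/r_{j+1}+4/d\qquad(j<d).$$

Hence $M_1\le10r_1=5r_0$. The objective is

$$\tfrac12\|x\|^2+\sum_{j=1}^dV_ju_j-su_0,$$

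where $s$ runs through $[-5r_0,6r_0]$. This interval has length $T$.

By Markov's inequality and $k\ge d^3$, with probability at least $1/2$ we have both

$$2\sqrt d\sum_{j}\big(|\zeta_j^+|+|\zeta_j^-|\big)\le r/4,\qquad\sum_l|\zeta_l|\le4k\sigma.\tag{8}$$

Assume (8). For $i\in\{0,\dots,2^d\}$, define a feasible point by $u_0=ir$ and

$$u_j=\max_\pm\big\{\pm(u_{j-1}-r_j)-2\sqrt d\,\zeta_j^\pm\big\},\qquad z_l=\Big(\frac{u_d-r/2}{\sqrt k}-2\zeta_l\Big)^+.$$

Without tolerances, the recursion is $\bar u_j=|\bar u_{j-1}-r_j|$. It gives $\bar u_j\in[0,r_j]$, with $\bar u_d=r$ for even $i$ and $\bar u_d=0$ for odd $i$. By (8), $|u_j-\bar u_j|\le r/4$. Therefore $|u_j|\le2r_j$, and

$$0\le\nu:=k^{-1/2}\sum_lz_l\le3r/4+r/8\le r.$$

We claim that this point is optimal for some $s$ in the interval. Let $e_j\in\{-1,1\}$ be a sign attaining the maximum that defines $u_j$. Rescale the constraints so that $u_j$, respectively $z_l$, has coefficient one. Give the constraint with sign $e_j$ the multiplier $\lambda_j$, its partner the multiplier zero, and the constraint on $z_l$ the multiplier $z_l$. Complementarity holds, and stationarity reads

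$$\lambda_d=u_d+V_d+\nu,\qquad\lambda_j=\omega_j^2u_j+V_j+e_{j+1}\lambda_{j+1}\quad(1\le j<d),\qquad s=u_0+e_1\lambda_1.$$

Backward induction gives $|\lambda_j-V_j|\le V_j$, that is, $0\le\lambda_j\le M_j$. So the last equation defines a value $s_i\in[-5r_0,6r_0]$, which proves the claim. The optimal $u_0$ is nondecreasing in $s$, so $s_0<s_1<\dots<s_{2^d}$.

By (8), at least $k/2$ indices $l$ satisfy $|\zeta_l|<8\sigma$, and hence $2\sqrt k|\zeta_l|<r/4$. For each such $l$, the constraint on $z_l$ is active with $z_l>0$ at $s_i$ when $i$ is even. It is strictly satisfied at $s_i$ when $i$ is odd. Both properties persist near $s_i$, so each such index changes at least $2^d$ times. □

**Corollary 5.2.** *There is an absolute constant $c>0$ with the following property. Whenever $0<T/\sigma\le2^{n^{1/3}/2}$, the supremum of $\mathbb EN$ over QPs with identity Hessian satisfying A1–A3 lies between $c\sqrt n\,T/\sigma$ and $16\sqrt n\,T/\sigma$.*

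*Proof.* The upper bound is Theorem 4.4. A logistic variable has mean absolute value $\sigma'=2\sigma\ln2$. Put $k=\lceil n/2\rceil$.

Suppose first that $T\ge1408\sigma'\sqrt k$. Take the largest integer $d$ with $704\cdot2^d\sigma'\sqrt k\le T$. Then $1\le d\le n^{1/3}/2$, so $d^3\le k$ and $k+d+1\le n$. Apply Theorem 5.1 with $\sigma'$, add unused variables, and lengthen the parameter interval to $T$. The lengthening is by a factor less than two.

Otherwise $T/(\sigma\sqrt n)$ is bounded by an absolute constant. Take $\varphi=\frac12\|x\|^2$, $c_i(x)=x_i$ and $g=(T/\sqrt n)(1,\dots,1)^T$. Index $i$ changes when $0<\zeta_i<T/\sqrt n$. Hence $\mathbb EN=n(F(T/\sqrt n)-\frac12)\ge c\sqrt n\,T/\sigma$. □

The example above has $m=O(n)$, so a method could keep all its constraints in the working set. The second example shows that the insertions in Theorem 4.7 cannot be avoided either.

**Theorem 5.3.** *Let $k,K$ be positive integers with $K\le e^{k/16}$, and let $\eta>0$. There is a problem $(Q_t)$ satisfying A3, with*

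$$n=2k+1,\qquad m=kK,\qquad T=144\eta K\sqrt k,$$

*in which every constraint is active at some $t$, for every $\zeta\in[-\eta,\eta]^m$. Hence any method whose working sets contain $J(t)$ along the path makes at least $\sqrt k\,T/(144\eta)$ insertions.*

*Proof.* Choose unit vectors $v_1,\dots,v_K\in R^k$ with pairwise inner products at most $1/2$. They exist because, for normalized random sign vectors, each pair fails with probability at most $e^{-k/8}$.

Put $A=16\eta\sqrt k$ and $P_j=(jA,Av_j)\in R^{1+k}$. Let $H$ be the largest convex function with $H(P_j)\le4A^2j^2$ for all $j$. It is polyhedral and equals $+\infty$ outside the convex hull of the $P_j$. With $x=(y_0,y,z)$, minimize

$$\tfrac12\|x\|^2+H(y_0,y)-sy_0,\qquad s\in[0,9AK],$$

subject to

$$\frac12\Big(z_l-\frac{v_j^Ty-3A/4}{\sqrt k}\Big)+\zeta_{jl}\ge0\qquad(1\le j\le K,\ 1\le l\le k).$$

Fix $j$ and take $s=9Aj$, $(y_0,y)=P_j$ and $z_l=4\eta-2\zeta_{jl}\in[2\eta,6\eta]$. The $k$ constraints with first index $j$ are active. The others impose negative lower bounds on $z_l$ and are strictly satisfied.

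Give the active constraints the multipliers $2z_l$, and put $\nu=k^{-1/2}\sum_lz_l\le A$. The point is optimal provided that

$$\xi=\big(8Aj,\ -(A+\nu)v_j\big)\in\partial H(P_j).$$

For $i\ne j$,

$$\xi^T(P_i-P_j)\le8A^2j(i-j)+4A^2\le4A^2(i^2-j^2).$$

So the affine function with slope $\xi$ and value $4A^2j^2$ at $P_j$ lies below $H$ and touches it at $P_j$. This proves the inclusion. □

For bounded tolerances, Theorem 4.7 gives $O(n+\sqrt n\,T\ln(4m)/\eta)$ expected insertions, within a factor $O(\ln4m)$ of Theorem 5.3. For nonlinear constraints, we have proved the square-root law only for insertions into the working set. For their individual active set changes, our bound remains $(n+1)T/\sigma$.
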